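# The Number of Leaves Needed for Implementable Tree-Based Affine Policies

Claude

*Autonomous unpublished manuscript*

**Abstract.** A tree-based affine policy is implementable if its decisions satisfy the model's constraints for every value of the side information. We ask how many leaves this requires in the worst case. The side information consists of $n$ features in a box, and there are $m$ continuous decisions. The constraints are linear, have a right-hand side that is affine in the features, and can be met at each point separately. We show that $n^n$ leaves always suffice, and that this number is exact when $m\ge 2^n$. For all $n\ge2$ and $m\ge1$, the worst-case number of leaves is $(1+\min\{m,n\})^{\Theta(n)}$. For fixed $m$, this rate cannot be attained by grids, or by trees chosen without knowledge of the constraints. As $n\to\infty$, both need $\big((2+o(1))\ln\ln n/\ln(1+1/m)\big)^n$ leaves in the worst case, and that many suffice. The iterated logarithm comes from a sharp law for affine policies near the boundary of the support.

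*Key words:* prescriptive analytics, side information, decision trees, affine policies, robust optimization

## 1. Introduction

A prescriptive model turns side information into decisions. For the resulting policy to be adopted, its users must be able to read it, and its decisions must be feasible. Chen, Sim, Zhang, Zhao and Zhou (henceforth Chen et al.) address both needs with tree-based affine policies. Axis-parallel splits divide the support of the side information into boxes, each box carries an affine rule, and the constraints are imposed throughout each box. Their feasibility guarantees for robust satisficing (their Theorems 1 and 3) assume that the empirical problem is solvable. In particular, the tree must support at least one feasible policy. When the constraints vary with the side information, this is a condition on the tree, and we determine how many leaves it can require.

The case of one leaf has been studied since Ben-Tal et al. (2004) introduced affine rules to robust optimization. Bertsimas and Goyal (2012) show that these rules are exact on a simplex and bound their loss in covering problems. Leclère (2026) characterizes the uncertainty sets and recourse structures for which they are exact for every right-hand side. Exactness can already fail on a square.

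Partitioning the support is a standard remedy (Bertsimas and Caramanis 2010, Bertsimas and Dunning 2016, Postek and den Hertog 2016). Rezaei et al. (2026) study convergence as polyhedral partitions are refined. Kurtz (2024) bounds the number of constant policies needed with integer recourse, and Subramanyam et al. (2020) optimize over several affine rules at once. If oblique boundaries are allowed, interpolation over the standard triangulation of the cube gives a feasible policy with $n!$ affine pieces. However, no finite axis-parallel tree refines that triangulation, and convergence does not give exact feasibility at a finite size.

### Summary of contributions

Throughout, the constraints are $Ax\le b(u)$, where $A$ is constant, $b$ is affine, $x\in\mathbb R^m$, and $u$ ranges over an $n$-dimensional box. They can be met for each $u$, and their number is unrestricted.

(i) We show that one grid with $n^n$ cells supports a feasible policy for every such system. For $m\ge2^n$, there is a system for which no smaller tree does.

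(ii) We find the sharp exponent governing leaves near the boundary. With $m$ decisions and arbitrarily many features, the sides of a leaf can extend from distance $\beta$ to distance of order $\beta^{1+1/m}$ from the boundary, and in general no closer. For fixed $m$, this gives the number of intervals needed per feature, including its leading constant, for grids and for trees fixed in advance.

(iii) We construct trees adapted to the constraints with at most $(Cm^2\ln 2m)^n$ leaves, for an absolute constant $C$. The base does not depend on the number of features, which by (ii) is impossible for grids. With our lower bounds, this determines the logarithm of the worst-case number of leaves within an absolute constant factor for all $n\ge2$ and $m\ge1$.

We know of no earlier bounds of this kind for axis-parallel partitions. The main results are (ii) and (iii). Result (i) rests on a condition on side lengths whose centered case corresponds to a known criterion for the compatibility of noisy binary measurements (Jenčová 2018, Bluhm et al. 2022). Other borrowed techniques are credited where they are used.

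**Notation.** We write $n$ and $m$ for the dimensions $n_u$ and $n_x$ of Chen et al., and set $[n]=\{1,\dots,n\}$ and $t^+=\max\{t,0\}$. A box $[p,p+\Delta]$ is the product of its *sides* $[p_i,p_i+\Delta_i]$, which may be single points. Sums of sets are Minkowski sums. The letter $C$ denotes an absolute constant, and $C_m\triangleq(2^{13}m)^{2m}$.

## 2. Implementability with side information

After rescaling, the support of the side information is $[0,1]^n$. A *system* is a polyhedron

$$K=\{(u,x)\in[0,1]^n\times\mathbb R^m \mid Ax\le b(u)\},$$

with $b$ affine, such that $K(u)\triangleq\{x\mid(u,x)\in K\}$ is nonempty for every $u\in[0,1]^n$. Without this last condition, no policy of any kind is feasible. Fixing some features, or replacing $u_i$ by $1-u_i$, again gives a system.

### Admissible leaves

A box $B\subseteq[0,1]^n$ is *admissible* if some affine map satisfies $x(u)\in K(u)$ on $B$. A tree divides the support by successive splits of the form $u_i\le\omega$. It is *implementable* for $K$ if the closure of each leaf is admissible. This is exactly the condition that Problem (4) of Chen et al. has a feasible point. A *grid* is a tree whose leaves form a product of partitions of the individual features.

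### Counting leaves

We compare three quantities.

- $L_{\rm tree}(n,m)$ is the least $L$ such that every system has an implementable tree with at most $L$ leaves.
- $L_{\rm grid}(n,m)$ is the least $L$ such that every system has an implementable grid with at most $L$ cells.
- $L_{\rm fix}(n,m)$ is the least number of leaves of a single tree that is implementable for every system.

The first is at most each of the other two. The third applies when the tree is chosen before the constraints are known.

## 3. A uniform grid

We begin with a family of constraints that forces every leaf to be small.

**Example 1 (Portfolio with prescribed exposures).** Divide the features into $k\le n$ nonempty groups of size at most $\lceil n/k\rceil$, and let $\bar u\in[0,1]^k$ list the group averages. Asset $j$ has exposures $a_j\in[-1,1]^k$, and the side information sets the desired exposures:

$$x\ge0,\qquad \sum_{j\in[m]}x_j=1,\qquad \sum_{j\in[m]}x_ja_j=r(2\bar u-\mathbf 1).$$

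We assume that $r>0$ and that the convex hull of the $a_j$ contains $[-r,r]^k$, so that this is a system.

**Proposition 1.** *Every implementable tree for Example 1 has at least $(rn/\lceil n/k\rceil)^n$ leaves.*

*Proof.* See Appendix A.

When every sign vector is available as an asset, the simplest grid meets this bound.

**Theorem 1.** *A box whose side lengths sum to at most one is admissible for every system. Hence the uniform grid with $n$ intervals per feature is always implementable. If $m\ge2^n$, then*

$$L_{\rm tree}(n,m)=L_{\rm grid}(n,m)=L_{\rm fix}(n,m)=n^n.$$

*Proof.* See Appendix A.

## 4. Leaves near the boundary

With few decisions, much larger leaves are possible in the middle of the support. Sides of length of order $1/m$ are admissible there for every $n$ (Lemma 2 in Appendix A). A different obstruction appears near the boundary.

**Example 2 (Peak loads).** Index $q^{m+1}$ features by $j=(j_0,\dots,j_m)\in[q]^{m+1}$. Capacity $x_k$ must cover the load of every slice in direction $k$, and the total capacity is prescribed:

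$$x_k\ge\sum_{j:\,j_k=J}u_j\quad(0\le k\le m,\ J\in[q]),\qquad \sum_{k=0}^m x_k=1+m\sum_j u_j.$$

Eliminating $x_0$ leaves $m$ decisions. If one slice is chosen in each direction, exactly one index belongs to all $m+1$ of them, and every other index belongs to at most $m$. The peak loads therefore sum to at most $1+m\sum_ju_j$, so this is a system.

Up to a factor depending only on $m$, this example is the worst possible.

**Theorem 2.**

*(a) Suppose each side of a box is either a point or an interval $[\alpha,\beta]$ with $0<\alpha\le\beta$ and $C_m\beta^{m+1}\le\alpha^m$. The interval may differ between features. Then the box is admissible for every system with $m$ decisions.*

*(b) Suppose $0<\beta\le1$ and $0\le\alpha<\beta^{1+1/m}/(8m)$. Then there is a system with $m$ decisions and at most $4^{m+1}\beta^{-2}$ features for which the box with all sides $[\alpha,\beta]$ is not admissible.*

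*Proof.* See Appendix A.

Part (a) is proved by sampling constraints from a certificate of infeasibility and decomposing the sample into dependent sets of at most $m+1$ constraints. The use of sampling together with small dependent sets is in the spirit of Clarkson (1995).

According to Theorem 2, each successive interval can multiply the logarithm of the inverse distance to the boundary by about $1+1/m$. Theorem 1 takes over at distance of order $1/n$. The resulting count is asymptotically optimal.

**Theorem 3.** *For all $n,m\ge1$, a single grid with at most*

$$\frac{2\ln\ln 4n}{\ln(1+1/m)}+Cm^2\ln 2m$$

*intervals per feature is implementable for every system. For fixed $m$ and $n\to\infty$, both $L_{\rm grid}(n,m)^{1/n}$ and $L_{\rm fix}(n,m)^{1/n}$ equal*

$$(2+o(1))\,\frac{\ln\ln n}{\ln(1+1/m)}.$$

*Proof.* See Appendix A.

## 5. Trees adapted to the constraints

A tree can use both the constraints and the answers to its earlier splits. Together, these remove the iterated logarithm.

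**Theorem 4.** *For all $n,m\ge1$, with $k=\min\{n,\lfloor m/64\rfloor\}$,*

$$\max\{2^{n-1},(k/32)^{n/2}\}\ \le\ L_{\rm tree}(n,m)\ \le\ \big(\min\{n,\ Cm^2\ln 2m\}\big)^n.$$

*In particular, $\ln L_{\rm tree}(n,m)=\Theta\big(n\ln(1+\min\{m,n\})\big)$, uniformly over $n\ge2$ and $m\ge1$.*

*Proof.* See Appendix A.

At each scale, the tree scans the features until it has found a few that exceed that scale. These features guarantee some freedom in the choice of a feasible decision. The scanning order ensures that this freedom absorbs the error of an affine approximation in the other features at much finer scales. Each feature then needs to be resolved only within a short range of scales.

**Remark 1.** The upper bounds also apply to recourse. Fix the first-stage decision in a two-stage linear problem with fixed recourse, an affine right-hand side and box uncertainty. Suppose the worst-case recourse cost $Z$ is finite. Appending the constraint that the recourse cost is at most $Z$ gives a system. Tree-based affine recourse therefore attains $Z$ exactly with at most $L_{\rm tree}(n,m)$ leaves, where $m$ counts the recourse variables.

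**Remark 2.** The lower bounds concern exact feasibility in the general constraint format of Chen et al. When $b$ is constant, as in their case studies, one leaf is enough for feasibility. The construction in Theorem 4 is not claimed to be computationally efficient. We also leave open the precise base in that theorem, which for $m\le n$ lies between orders $\sqrt m$ and $m^2\ln2m$.

## References

Ben-Tal A, Goryashko A, Guslitzer E, Nemirovski A (2004) Adjustable robust solutions of uncertain linear programs. *Mathematical Programming* 99(2):351–376.

Bertsimas D, Caramanis C (2010) Finite adaptability in multistage linear optimization. *IEEE Transactions on Automatic Control* 55(12):2751–2766.

Bertsimas D, Dunning I (2016) Multistage robust mixed-integer optimization with adaptive partitions. *Operations Research* 64(4):980–998.

Bertsimas D, Goyal V (2012) On the power and limitations of affine policies in two-stage adaptive optimization. *Mathematical Programming* 134(2):491–531.

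Bluhm A, Jenčová A, Nechita I (2022) Incompatibility in general probabilistic theories, generalized spectrahedra, and tensor norms. *Communications in Mathematical Physics* 393:1125–1198.

Chen L, Sim M, Zhang X, Zhao L, Zhou M. Robust actionable prescriptive analytics. Manuscript.

Clarkson KL (1995) Las Vegas algorithms for linear and integer programming when the dimension is small. *Journal of the ACM* 42(2):488–499.

Jenčová A (2018) Incompatible measurements in a class of general probabilistic theories. *Physical Review A* 98:012133.

Kashin BS (1977) Diameters of some finite-dimensional sets and classes of smooth functions. *Mathematics of the USSR-Izvestiya* 11(2):317–333.

Kleitman DJ, Winston KJ (1982) On the number of graphs without 4-cycles. *Discrete Mathematics* 41(2):167–172.

Kurtz J (2024) Bounding the optimal number of policies for robust K-adaptability. arXiv:2409.12630.

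Leclère V (2026) When is affine recourse universally exact in two-stage robust linear programs? arXiv:2612.13389.

Postek K, den Hertog D (2016) Multistage adjustable robust mixed-integer optimization via iterative splitting of the uncertainty set. *INFORMS Journal on Computing* 28(3):553–574.

Rezaei Z, Wei N, Han E (2026) Scalable finite adaptability via polyhedral partition and learning. arXiv:2606.06927.

Shalev-Shwartz S, Ben-David S (2014) *Understanding Machine Learning* (Cambridge University Press).

Subramanyam A, Gounaris CE, Wiesemann W (2020) K-adaptability in two-stage mixed-integer robust optimization. *Mathematical Programming Computation* 12:193–224.

Szarek SJ (1976) On the best constants in the Khinchin inequality. *Studia Mathematica* 58(2):197–208.

## A. Proofs

We use three standard facts.

**Auerbach's lemma.** Every finite-dimensional normed space has a basis of unit vectors in which each coefficient of a vector is at most its norm in absolute value.

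**Khinchin's inequality** (Szarek 1976). If $a$ is uniform on $\{-1,1\}^k$, then $\mathbb E|a^\top y|\ge\|y\|_2/\sqrt2$.

**Symmetrization and contraction** (Shalev-Shwartz and Ben-David 2014, Lemmas 26.2 and 26.9). Let $\omega,\omega_1,\dots,\omega_N$ be i.i.d. on a finite set, let $\mathcal H$ be a bounded class of real functions, and let each $\varphi_\omega:\mathbb R\to\mathbb R$ be 1-Lipschitz. With independent uniform signs $\varepsilon_j$,

$$\mathbb E\sup_{f\in\mathcal H}\Big[\mathbb E\varphi_\omega(f(\omega))-\frac1N\sum_{j}\varphi_{\omega_j}(f(\omega_j))\Big]\le2\,\mathbb E\sup_{f\in\mathcal H}\frac1N\sum_j\varepsilon_jf(\omega_j).\tag{1}$$

We also need two elementary lemmas. The second applies the classical maximum-volume simplex argument.

**Lemma 1.** *A convex combination of admissible boxes is admissible.*

*Proof.* Let $[p,p+\Delta]=\sum_k\lambda_k[p^k,p^k+\Delta^k]$ with all $\lambda_k>0$, and let $x^k$ be a feasible affine rule on the $k$th box. Put $u^k_i=p^k_i+\Delta^k_i(u_i-p_i)/\Delta_i$, or $u_i^k=p_i^k$ if $\Delta_i=0$. Then $u^k$ is affine in $u$, lies in the $k$th box, and satisfies $\sum_k\lambda_ku^k=u$. Convexity of $K$ gives $\sum_k\lambda_kx^k(u^k)\in K(u)$. □

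**Lemma 2.** *Let $K$ be a bounded system and $B\subseteq[0,1]^n$ a box with center $z$. There is an affine map $\ell$ with $\ell(u)\in K(u)+2mK(z)$ on $B$. Consequently, the box obtained by shrinking $B$ about $z$ by the factor $2m+1$ is admissible.*

*Proof.* The function $h_y(u)=\max_{x\in K(u)}y^\top x$ is concave. If $y^\top x$ is constant on $K(z)$, then $h_y+h_{-y}$ is concave, nonnegative and zero at $z$. It therefore vanishes on $B$, and $h_y$ is affine there. After subtracting an affine function of $u$ from $x$, we may thus assume that all $K(u)$, $u\in B$, lie in a subspace $V$ of dimension $k=\dim K(z)$. If $k=0$, take $\ell=0$.

Otherwise, let $\Sigma\subseteq K(z)$ be a $k$-simplex of maximum volume, and translate its centroid to the origin. By maximality, every barycentric coordinate of every point of $K(z)$ is at most one. Equivalently,

$$K(z)\subseteq-k\Sigma=\{x\in V\mid y_j^\top x\le1,\ j=0,\dots,k\},$$

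where the $y_j$ span $V$ and sum to zero.

Take affine functions $a_j\ge h_{y_j}$ on $B$ with equality at $z$, and let $\bar a$ be their average. Then $\bar a\ge0$ on $B$ and $\bar a(z)\le1$, so $\bar a\le2$ on $B$ by symmetry. Define $\ell(u)\in V$ by $y_j^\top\ell(u)=a_j(u)-\bar a(u)$ for all $j$. For $x\in K(u)$, we have $y_j^\top(x-\ell(u))\le2$. Hence $\ell(u)\in x+2k\Sigma\subseteq K(u)+2mK(z)$.

Finally, convexity gives $\ell(u)/(2m+1)\in K\big((u+2mz)/(2m+1)\big)$, which proves the second claim. □

For upper bounds, we may replace $K$ by the convex hull of $2^n$ of its points, one above each vertex of the cube. This is a bounded system contained in $K$. We call it *reduced*.

**Proof of Proposition 1.** Consider an admissible box with center $z$ and side lengths $\Delta_i$. For $\eta\in[-1,1]^k$, set $u_i=z_i+\eta_g\Delta_i/2$, where $g$ is the group of $i$. At these points the rule has the form $x_j=\pi_j+h_j^\top\eta$. Nonnegativity gives $\|h_j\|_1\le\pi_j$. The exposure constraints give $\sum_ja_jh_j^\top=r\,\mathrm{diag}(\bar\Delta)$, where $\bar\Delta$ lists the group averages of $\Delta$. Taking traces,

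$$r\sum_g\bar\Delta_g=\sum_ja_j^\top h_j\le\sum_j\pi_j=1.$$

Hence $\sum_i\Delta_i\le\lceil n/k\rceil/r$. By the arithmetic–geometric mean inequality, the box has volume at most $(\lceil n/k\rceil/(rn))^n$. The leaves have total volume one. □

**Proof of Theorem 1.** Let $\sum_i\Delta_i\le1$. Set $z_i=p_i/(1-\Delta_i)\in[0,1]$, or $z_i=0$ if $\Delta_i=1$. Let $S_i$ be the segment through $z$ on which $u_i$ runs over $[0,1]$. Then

$$[p,p+\Delta]=\sum_i\Delta_iS_i+\Big(1-\sum_i\Delta_i\Big)\{z\}.$$

Points and segments are admissible, so Lemma 1 applies. For the lower bound, use Proposition 1 with $k=n$, $r=1$, and all $2^n$ sign vectors among the $a_j$. □

**Proof of Theorem 2(a).** By restricting the system to a slice, we may ignore sides that are points. Write each constraint as $y^\top x\le h-\sum_i\chi_iu_i$, and suppose the box is not admissible.

*Step 1: A certificate.* Apply Farkas' lemma to the constraints on an affine rule at the vertices of the box. We obtain a finite set $\Omega$ of pairs, each consisting of a positive multiple $(y,h,\chi)$ of a constraint and a vertex $v$, such that

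$$\sum_\Omega y=0,\qquad\sum_\Omega v_iy=0\quad(i\in[n]),\qquad\sum_\Omega\Big(h-\sum_iv_i\chi_i\Big)<0.$$

Pairs with $y=0$ contribute nonnegatively to the last sum, so we discard them.

The functions $\omega\mapsto y(\omega)^\top x$ form a subspace of $\ell_1(\Omega)$ of dimension $k\le m$. Take an Auerbach basis $f_1,\dots,f_k$ and set $P=k^{-1}\sum_r|f_r|$. This is a probability distribution with full support. Divide constraint $\omega$ by $P(\omega)$, and let $\mathcal F$ be the space of functions $y^\top x$ after this rescaling. Then

$$\|f\|_\infty\le m\,\mathbb E_P|f|\quad(f\in\mathcal F),\qquad \mathbb E_Ph<\sum_i\mathbb E_P[v_i\chi_i].\tag{2}$$

Call a nonnegative measure $\xi$ on $\Omega$ *balanced* if its integral $\xi(f)$ vanishes for all $f\in\mathcal F$. The measures $P$ and $v_iP$ are balanced. Integrating the constraints against a balanced measure, and using that every $K(u)$ is nonempty, gives

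$$\xi(h)\ge\sum_i\xi(\chi_i)^+\ge0.\tag{3}$$

*Step 2: Circuits.* Call a tuple $(\omega_1,\dots,\omega_s)$ a *circuit* if the cone $\{\theta\in\mathbb R_+^s\mid\sum_j\theta_jy(\omega_j)=0\}$ is a ray spanned by a strictly positive vector. Normalize that vector to have largest entry one, and let $\xi_{\omega_1,\dots,\omega_s}$ be the sum of point masses $\theta_j$ at $\omega_j$. For other tuples, let this measure be zero. For $\chi:\Omega\to\mathbb R$, define

$$H(\chi)=\sum_{s=1}^{m+1}\mathbb E_{P^s}\big[\xi_{\omega_1,\dots,\omega_s}(\chi)^+\big].$$

The measure $\bar\xi=\sum_{s\le m+1}\mathbb E_{P^s}\xi_{\omega_1,\dots,\omega_s}$ is balanced and is at most $(m+1)^2P$. Applying (3) to $(m+1)^2P-\bar\xi$ and to each circuit gives

$$(m+1)^2\,\mathbb E_Ph\ge\bar\xi(h)\ge\sum_iH(\chi_i).\tag{4}$$

We claim that whenever $vP$ is balanced and $\alpha\le v\le\beta$, every function $\chi$ satisfies

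$$\mathbb E_P[v\chi]\le8(2^{21}m^2)^m\,\frac{\beta^{m+1}}{\alpha^m}\,H(\chi).\tag{5}$$

Since $8(m+1)^2(2^{21}m^2)^m\le C_m$, inequalities (4) and (5) contradict (2). It remains to prove (5).

*Step 3: Sampling.* Put $\mu=\mathbb E_Pv$, $Q=vP/\mu$ and $\Lambda=m\mu/\alpha$. All norms now refer to $Q$. For $f\in\mathcal F$, we have $\mathbb E_Qf=0$ and $\|f\|_\infty\le\Lambda\|f\|_1$.

We may assume $\mathbb E_Q\chi>0$. Both sides of (5) are positively homogeneous in $\chi$ and are unchanged when an element of $\mathcal F$ is subtracted from $\chi$. We may therefore also assume

$$\|\chi\|_1=\min_{f\in\mathcal F}\|\chi-f\|_1=1.$$

Let $R(f)=\mathbb E_Q(\chi-f)^+$. Then $R(0)\le1$ and $R(f)\ge\|\chi-f\|_1/2\ge1/2$.

Draw $N=\lceil2^{20}m\Lambda\rceil$ independent samples from $Q$, and let $\hat R$ be the empirical version of $R$. Define

$$G=\sup_{f\in\mathcal F,\ \|f\|_1\le4}\big[R(f)-R(0)-\hat R(f)+\hat R(0)\big]\ge0.$$

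Functions in this ball satisfy $\|f\|_2\le4\sqrt\Lambda$. Apply (1), expand $f$ in an orthonormal basis of $\mathcal F$, and use Cauchy–Schwarz. This gives $\mathbb EG\le8\sqrt{m\Lambda/N}$. Changing one sample changes $G$ by at most $8\Lambda/N$, so $\mathbb E[G\mid\omega_j]\le1/64$. By Markov's inequality, the event $G\le1/4$ has probability at least $15/16$ conditional on any one sample.

On this event, $\|f\|_1=4$ implies $\hat R(f)-\hat R(0)\ge3/2-1-1/4>0$. By convexity, the minimum of $\hat R$ over $\mathcal F$ is then attained in the ball, and so it is at least $\hat R(0)-R(0)+1/4$. Off the event, the minimum is nonnegative. Since $\hat R(0)$ is the average of the nonnegative variables $\chi(\omega_j)^+$,

$$\mathbb E\min_{f\in\mathcal F}\hat R(f)\ge\tfrac{15}{16}\big(R(0)+\tfrac14\big)-R(0)\ge\tfrac18.\tag{6}$$

*Step 4: Decomposition.* By linear programming duality,

$$N\min_{f\in\mathcal F}\hat R(f)=\max\Big\{\sum_j\theta_j\chi(\omega_j)\ \Big|\ \theta\in[0,1]^N,\ \sum_j\theta_jy(\omega_j)=0\Big\}.$$

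Decompose an optimal $\theta$ along the extreme rays of the cone $\{\theta\ge0\mid\sum_j\theta_jy(\omega_j)=0\}$. These rays have distinct supports, and each support is a circuit of size at most $m+1$. With our normalization, each coefficient is at most one because $\theta\le\mathbf 1$. The maximum is therefore at most the sum of $\xi(\chi)^+$ over all subtuples of size at most $m+1$.

Taking expectations, and using (6) and $Q\le(\beta/\mu)P$, gives $N/8\le(N\beta/\mu)^{m+1}H(\chi)$. Thus

$$\mathbb E_P[v\chi]\le\mu\le8\beta(N\beta/\mu)^mH(\chi).$$

As $N\le2^{21}m^2\mu/\alpha$, this proves (5). □

**Proof of Theorem 2(b).** Use Example 2 with $q=\lceil(2/\beta)^{1/m}\rceil\le4\beta^{-1/m}$. It has at most $4^{m+1}\beta^{-2}$ features. Suppose an affine rule is feasible on the box.

Fix a direction $k$. For each of its $q$ slices, consider the point equal to $\beta$ on that slice and to $\alpha$ elsewhere. At each such point, $x_k\ge\beta q^m$. These points average to $\mu\mathbf 1$, where $\mu\le\alpha+\beta/q$ does not depend on $k$. Evaluating the total capacity at $\mu\mathbf 1$ gives

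$$(m+1)\beta q^m\le1+mq^{m+1}(\alpha+\beta/q).$$

Hence $\beta q^m\le1+m\alpha q^{m+1}$. Since $\beta q^m\ge2$, we obtain $\alpha\ge\beta/(2mq)\ge\beta^{1+1/m}/(8m)$, a contradiction. □

**Proof of Theorem 3.** *Upper bound.* Take $K$ reduced. Split every feature at $1/2$. By reflection, it suffices to treat $[0,1/2]^n$. Define

$$g_j=\frac{\exp(-(1+1/m)^j)}{4^{m+1}C_m}\quad(j\ge0),\qquad\text{so that}\qquad C_m(4g_j)^{m+1}=g_{j+1}^m.$$

Divide $[g_0,1/2]$ into $O(m^2\ln2m)$ intervals whose endpoints have ratio at most $1+1/(8m)$. These endpoints and the $g_j$ are the *standard points*.

For a box $B=[p,p+\Delta]\subseteq[0,1/2]^n$ and $I\subseteq[n]$, let $B_I$ have sides $[p_i,p_i+4\Delta_i]$ for $i\in I$ and $\{p_i\}$ otherwise. Then $B_I$ is admissible in each of three cases.

1. Each side of $B$ indexed by $I$ lies between consecutive standard points in $[g_0,1/2]$. Then $\Delta_i\le p_i/(8m)$. Dilating the corresponding side of $B_I$ by $2m+1$ gives $[p_i-4m\Delta_i,\ p_i+(4m+4)\Delta_i]\subseteq[0,1]$, so Lemma 2 applies.
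2. Each such side lies in some $[g_{j+1},g_j]$. The corresponding side of $B_I$ lies in $[g_{j+1},4g_j]$, so Theorem 2(a) applies.
3. Each such side lies in $[0,1/(4n)]$. Then Theorem 1 applies.

For any partition of $[n]$ into four possibly empty sets,

$$B=\tfrac14(B_{I_1}+B_{I_2}+B_{I_3}+B_{I_4}).\tag{7}$$

Cut each feature at all standard points down to $g_J$, where $J=\lceil\ln\ln(4n)/\ln(1+1/m)\rceil$. Since $g_J\le1/(4n)$, every side falls under one of the three cases. Equation (7), with $I_4$ empty, and Lemma 1 show that every cell is admissible.

*Lower bound for a fixed tree.* Fix $m$ and $\epsilon>0$. Let $s$ be the least integer with $s\epsilon>\ln(1+1/m)$, and put $z_k=\exp(-e^{k\epsilon})$. There is $k_0\ge0$ such that $z_{k+s}<z_k^{1+1/m}/(8m)$ for all $k\ge k_0$. Let $k_1$ be the largest index with $z_{k_1}\ge n^{-1/5}$. Then $k_1=\epsilon^{-1}\ln\ln n+O(1)$.

Call the intervals $[z_{k+s},z_k]$ for $k_0\le k\le k_1$, and their reflections about $1/2$, *forbidden*. Theorem 2(b) associates with each a system on at most $4^{m+1}n^{2/5}$ features. Place a copy of that system on every subset of the features of the appropriate size, and let $\mathcal G$ be the resulting family. For large $n$, we have $|\mathcal G|\le2^{\sqrt n}$.

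Suppose a tree is implementable for every member of $\mathcal G$. In any leaf, each forbidden interval is contained in fewer than $4^{m+1}n^{2/5}$ sides. For large $n$, at most $\sqrt n$ sides therefore contain a forbidden interval.

Let $Z=\{z_k,1-z_k\mid k_0+s\le k\le k_1\}$. An interval containing more than $s$ points of $Z$ contains a forbidden interval. Indeed, if these points are on one side of $1/2$, they include $s+1$ consecutive ones. Otherwise, the interval contains $[z_{k_0+s},z_{k_0}]$.

Each leaf thus contains at most $s^n|Z|^{\sqrt n}$ points of $Z^n$. The number $L$ of leaves satisfies

$$L^{1/n}\ge\frac{|Z|^{1-1/\sqrt n}}{s}\ge(2-o(1))\frac{\ln\ln n}{\ln(1+1/m)+\epsilon}.\tag{8}$$

*Lower bound for a grid.* Reserve $\lceil\sqrt n\rceil$ features as selectors, and construct $\mathcal G$ on the other $n'$ features. Assign a member $K_\sigma$ of $\mathcal G$ to each vertex $\sigma$ of the selector cube, using every member. For $z\in\{0,1\}^{n'}$, choose $x_{\sigma,z}\in K_\sigma(z)$. The convex hull of the points $(\sigma,z,x_{\sigma,z})$ is a system whose face at $\sigma$ lies in $K_\sigma$.

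An implementable grid for this system induces the same grid on all these faces. The induced grid is implementable for every member of $\mathcal G$, so (8) applies to it with $n'$ in place of $n$. As $n-n'=O(\sqrt n)$, the same asymptotic bound holds for the original grid. Letting $\epsilon\to0$ proves both lower bounds. □

The last proof needs a scanning procedure. Using a few positive answers to constrain all remaining possibilities is an idea from the container method of Kleitman and Winston (1982). Here we combine it with pivoted orthogonalization.

For $D\subseteq[n]$, let $F_D$ be the face of the cube on which $u_i=0$ for $i\notin D$, and define

$$W_D=\{x-x'\mid x,x'\in K(u),\ u\in F_D\}.$$

For a reduced system, these sets are compact and increase with $D$. Moreover, $W_D=\{0\}$ when $|D|\le1$, because the part of $K$ above an edge is a segment.

**Lemma 3.** *Let $K$ be reduced, $w\in(0,1)$, and $q\ge1$ an integer. There is a procedure asking only questions of the form "is $u_i>w$?" that has at most $(eq)^{mn/q}$ outcomes. Each outcome determines a family $\mathcal D$ of at most $(2q)^m$ disjoint subsets of $[n]$, sets $E_1,\dots,E_m\subseteq[n]$, and vectors $\zeta_r\in W_{E_r}$, such that:*

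*(a) every index outside $\bigcup\mathcal D$ received the answer no, and every index in $\bigcup_rE_r$ received the answer yes;*

*(b) $W_D\subseteq2^m\sum_{r\in[m]}[-1,1]\zeta_r$ for every $D\in\mathcal D$.*

*Proof.* Start with the single block $[n]$, and perform $m$ rounds. In round $r$, let

$$V_{r-1}=\mathrm{span}(\zeta_1,\dots,\zeta_{r-1}),\qquad \sigma(D)=\max_{x\in W_D}\mathrm{dist}(x,V_{r-1}),$$

using Euclidean distance. Treat each current block $D$ as follows.

If $|D|<q$, replace it by singletons and ask nothing. Otherwise, set $k=\lfloor|D|/q\rfloor$. Successively remove groups $G_1,\dots,G_J$ of size $k$, each minimizing $\sigma$ among the $k$-subsets of what remains, until fewer than $k$ indices are left. Here $J<2q$. Query the leftover indices first, and then the groups in the order $G_J,\dots,G_1$. Stop at the $k$th positive answer. Let $E$ be the set of indices answered yes, which we call the *found set*.

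If $|E|<k$, all of $D$ has been queried, and we replace $D$ by $E$. Otherwise, the scan stopped in some $G_j$. Replace $D$ by $E$, the groups $G_1,\dots,G_{j-1}$, and the unqueried part of $G_j$. The set $E$ was a candidate when each of $G_1,\dots,G_j$ was chosen. Hence each new block $D'$ satisfies $\sigma(D')\le\sigma(E)$.

After treating all blocks, let $E_r$ be a found set of this round with largest $\sigma$, or $\emptyset$ if there is none. Put $\sigma_r=\sigma(E_r)$, and choose $\zeta_r\in W_{E_r}$ attaining it.

Each round multiplies the number of blocks by at most $2q$. It asks at most $n$ questions and receives at most $n/q$ positive answers. It therefore has at most $\sum_{j\le n/q}\binom nj\le(eq)^{n/q}$ outcomes. Property (a) holds by construction.

For (b), let $x\in W_D$ for a final block $D$. All later blocks and found sets lie inside blocks produced by round $r$. Thus $x$, and every $\zeta_{r'}$ with $r'>r$, are within distance $\sigma_r$ of $V_{r-1}$.

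Let $d\le m$ be maximal such that $\sigma_1,\dots,\sigma_d$ are all positive. Either $V_d=\mathbb R^m$ or $\sigma_{d+1}=0$, so we can write $x=\sum_{r\le d}\theta_r\zeta_r$. Taking the inner product with a unit vector in $V_r\cap V_{r-1}^\perp$ gives

$$|\theta_r|\sigma_r\le\sigma_r\Big(1+\sum_{r'>r}|\theta_{r'}|\Big).$$

Backward induction yields $|\theta_r|\le2^{d-r}$. □

**Proof of Theorem 4.** *Lower bounds.* For $z\in\{0,1\}^n$, let $x_z$ have the parity of $z$ as its first coordinate and zeros elsewhere. Take the convex hull of the points $(z,x_z)$. A box containing three vertices of the cube contains a two-dimensional face, on whose corners no affine function agrees with parity. At least $2^{n-1}$ leaves are therefore needed.

For $k\ge1$, we use a random sign construction of the kind introduced by Kashin (1977). Draw $N=32k$ vectors $a_j$ uniformly from $\{-1,1\}^k$. For the functions $|a^\top y|$ with $\|y\|_2=1$, the right side of (1) is at most $2\sqrt{k/N}=1/\sqrt8$. By Khinchin's inequality, some sample satisfies

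$$\max_j|a_j^\top y|\ge\|y\|_2/\sqrt8\ge\|y\|_1/\sqrt{8k}\qquad\text{for all }y.$$

The convex hull of the $64k\le m$ vectors $\pm a_j$ thus contains $[-r,r]^k$ with $r=1/\sqrt{8k}$. Proposition 1 gives at least $(rk/2)^n=(k/32)^{n/2}$ leaves.

*Construction of the tree.* The upper bound $n^n$ is Theorem 1. For the other bound, take $K$ reduced, split every feature at $1/2$, and reflect so that $u\in[0,1/2]^n$. With the points $g_j$ from the proof of Theorem 3, set

$$t_0=\lceil\log_2(8m^2)\rceil,\qquad w_t=g_{m(t+t_0)},\qquad q_t=4^tm^2\qquad(t\ge0).$$

Since $(1+1/m)^m\ge2$, we have $\ln(w_t/w_{t+1})\ge2^{t+t_0}\ge8m^22^t$. Also, $\ln(32m^2(4q_t)^m)\le5m^22^t$. Hence

$$32m^2(4q_t)^m\,w_{t+1}\le w_t.\tag{9}$$

Choose $T$ with $w_T\le1/(4n)$. For $t=0,\dots,T$, run Lemma 3 with $(w_t,q_t)$. Denote its output by $\mathcal D_t$, $E_{t,r}$ and $\zeta_{t,r}$. A question whose answer is already determined creates no split. Since $\ln(eq)\le2\sqrt q$, the number of combined outcomes is at most

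$$\prod_t(eq_t)^{mn/q_t}\le\exp\Big(2n\sum_{t\ge0}2^{-t}\Big)=e^{4n}.$$

Let $\tau_i$ be the least $t$ for which $i\in\bigcup\mathcal D_t$. If there is none, then $u_i\le w_T$, and we do not split feature $i$ further. Otherwise, cut it at all standard points that are at least $w_{\tau_i+1}$.

If $\tau_i\ge1$, we already know that $u_i\le w_{\tau_i-1}$, so this creates at most $2m+1$ intervals. If $\tau_i=0$, it creates $O(m^2\ln2m)$ intervals. Including the initial splits, the tree has at most $(Cm^2\ln2m)^n$ leaves.

*Admissibility.* Let $B=[p,p+\Delta]$ be the closure of a leaf. Let $I$ be the set of indices for which $\tau_i$ is defined and the side lies in $[0,w_{\tau_i+1}]$. Every other side falls under one of the three cases in the proof of Theorem 3. By (7) and Lemma 1, it suffices to show that $B_I$ is admissible.

For each block $D$, apply Lemma 2 to $F_D$ and subtract $2m$ times a decision that is feasible at its center. This gives an affine map with

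$$\ell_D(u)\in K(u)+2mW_D\qquad(u\in F_D).\tag{10}$$

Since $\zeta_{t,r}\in W_{E_{t,r}}$, there are $u^{t,r}\in F_{E_{t,r}}$ and $x^{t,r}$ such that

$$x^{t,r}+[-\tfrac12,\tfrac12]\zeta_{t,r}\subseteq K(u^{t,r}).\tag{11}$$

Define the weights

$$\lambda_t=\frac{w_t}{2m},\qquad\nu_t=4w_{t+1},\qquad\lambda_*=1-\sum_{t=0}^T\big(m\lambda_t+|\mathcal D_t|\nu_t\big).$$

By (9), we have $w_{t+1}\le w_t/2$ and $\lambda_*\ge1-2w_0\ge1/2$. An index $i\in E_{t,r}$ satisfies $p_i\ge w_t$. Thus

$$\sum_{t,r}\lambda_tu_i^{t,r}\le\sum_{t:\,w_t\le p_i}w_t/2\le p_i\le\tfrac12.$$

Consequently, $u^*=(p-\sum_{t,r}\lambda_tu^{t,r})/\lambda_*$ belongs to the cube. Choose $x^*\in K(u^*)$.

For $p+\delta\in B_I$ and $D\in\mathcal D_t$, let $\delta^{t,D}$ agree with $\delta$ on $\{i\in D\mid\tau_i=t\}$ and vanish elsewhere. Then $\delta^{t,D}/\nu_t\in F_D$, and

$$p+\delta=\lambda_*u^*+\sum_{t,r}\lambda_tu^{t,r}+\sum_t\sum_{D\in\mathcal D_t}\nu_t\,\frac{\delta^{t,D}}{\nu_t}\tag{12}$$

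is a convex combination of points of the cube. Consider the affine rule

$$x(p+\delta)=\lambda_*x^*+\sum_{t,r}\lambda_tx^{t,r}+\sum_t\sum_{D\in\mathcal D_t}\nu_t\,\ell_D\Big(\frac{\delta^{t,D}}{\nu_t}\Big).$$

By (10), each value of $\ell_D$ is a feasible decision plus an error in $2mW_D$. By Lemma 3(b), the weighted errors at scale $t$ sum to $\sum_r\theta_{t,r}\zeta_{t,r}$, where

$$|\theta_{t,r}|\le\nu_t(2q_t)^m\cdot2m\cdot2^m=8m(4q_t)^mw_{t+1}\le\lambda_t/2.$$

The last inequality is (9). Move these errors into the terms $\lambda_tx^{t,r}$. By (11), the modified decisions $x^{t,r}+(\theta_{t,r}/\lambda_t)\zeta_{t,r}$ remain in $K(u^{t,r})$.

We have now written $x(p+\delta)$ as a convex combination of feasible decisions at the points in (12), with the same weights. Hence $x(p+\delta)\in K(p+\delta)$, and $B_I$ is admissible. □
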